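\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bo}{\mathbf{o}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\ec}{\mathcal{E}}

\title{Bootstrap SGD: Sharp Generalization Bounds\\ and the Price of Repeated Copies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}
Bootstrap SGD runs stochastic gradient descent on $B$ resamples of size $m$, drawn from $n$ examples, and averages either the parameters (Type 1) or the predictions (Type 2). For nonnegative, convex and $L$-smooth losses we determine its worst-case generalization gap up to constant factors, whenever the sum $\tau$ of the step sizes satisfies $L\tau\le m\min\{m,\sqrt n\}$. In units of the best regularized risk, the gap of Type 1 is $L\tau/n+L^2\tau^2/(Bmn)$. The gap of Type 2 is the same expression with $B=1$, however large the ensemble is. For $m=n$ the worst case occurs on problems where SGD does not overfit i.i.d.\ samples, so that the repeated copies in the resamples are its only cause.
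\end{quote}

\section{Introduction}

Bagging \cite{Breiman} trains a base learner on several resamples of the data and aggregates the results. Elisseeff, Evgeniou and Pontil \cite{EEP} proved that the aggregate inherits the average-case stability of the base learner, provided that repeated copies of an example are merged. They asked what happens when the copies are kept.

Christmann and Lei \cite{CL} keep the copies and use stochastic gradient descent (SGD) as the base learner. They bound the worst-case stability of parameter averaging (Type 1) and of prediction averaging (Type 2). The resulting generalization bounds decrease with the number $B$ of resamples and are of similar form for the two types. Yang, Lei and Christmann \cite{YLC} recently added risk bounds and further base learners. A separate line of work shows that bagging stabilizes every bounded base learner \cite{SBW1,SBW2,BS}. These results do not say how much $B$ really helps SGD, whether the two types differ, or whether the copies can do harm.

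We address these three questions.
\begin{itemize}
\item We improve the upper bounds. Under the Lipschitz assumption of \cite{CL}, every term of their generalization bound that contains $B$ can be deleted. Without that assumption, we prove a bound whose second-order term is divided by $B$ for Type 1.
\item We prove lower bounds for all $B$, which match over a wide range of training times. In the worst case Type 2 gains nothing from the ensemble. We know of no earlier lower bound for the second-order term, even for a single run.
\item For $m=n$, we attain the lower bounds on problems where SGD has small risk on i.i.d.\ samples, for all sample sizes and training times up to any prescribed limit. Thus the average-case stability of SGD gives no guarantee for bagging once the copies are kept, even for smooth convex losses.
\end{itemize}

Section~\ref{sec:back} fixes the setting. Section~\ref{sec:gen} states the upper and lower bounds, and Section~\ref{sec:copies} treats repeated copies. Section~\ref{sec:disc} describes what remains open. All proofs are in Section~\ref{sec:proofs}.

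\section{Background\label{sec:back}}

\subsection{Risks and Assumptions}

Let $S=(z_1,\ldots,z_n)$ be an i.i.d.\ sample from a distribution $\mathbb P$ of examples $z=(x,y)$. Predictors $h_\bw$ are indexed by a separable Hilbert space, and $f(\bw;z)=\ell(h_\bw(x),y)$ is the loss. We put $F(\bw)=\E_z f(\bw;z)$, and write $F_D(\bw)$ for the mean loss on a sample $D$, counted with multiplicity. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants.

\begin{definition}[Admissible problem]
A problem is \emph{$L$-admissible} if $F(0)<\infty$ and, for all $z=(x,y)$,
\begin{itemize}
\item[(i)] $f(\cdot;z)$ is nonnegative, convex and $L$-smooth (its gradient is $L$-Lipschitz);
\item[(ii)] $\ell(\cdot,y)$ is nonnegative, convex and $L_\ell$-smooth, $\bw\mapsto h_\bw(x)$ is $G_h$-Lipschitz, and $L_\ell G_h^2\le L$.
\end{itemize}
\end{definition}

The upper bounds for Type 1 do not use (ii). A nonnegative $L$-smooth function satisfies $\|\nabla f\|^2\le 2Lf$, see \cite{SST,LY}. Hence $\sqrt{2f}$ is $\sqrt L$-Lipschitz and
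\begin{equation}\label{eq:self}
f(\bw;z)\le 2f(\bv;z)+L\|\bw-\bv\|^2 .
\end{equation}
If $f$ is also convex and $\eta\le1/L$, then $\bw\mapsto\bw-\eta\nabla f(\bw;z)$ is nonexpansive \cite{HRS}.

\subsection{Bootstrap SGD}

Let $2\le m\le n$. For $b\in[B]$, let $I_b=(i_{b,1},\ldots,i_{b,m})$ consist of independent uniform elements of $[n]$, and put $S^{(b)}=(z_{i_{b,1}},\ldots,z_{i_{b,m}})$.

\begin{definition}[Bootstrap SGD \cite{CL}]
SGD on a sample $D$ starts at $\bw_1=0$, performs the steps $\bw_{t+1}=\bw_t-\eta\nabla f(\bw_t;\zeta_t)$ with independent uniformly chosen entries $\zeta_t$ of $D$, and returns $\bw_{T+1}$. Let $\bw^{(b)}$ be the output on $S^{(b)}$, with independent randomness for each $b$. The predictors of Type 1 and Type 2 are
\[
h^{(1)}_S=h_{\bar\bw}\quad\text{with}\quad\bar\bw=\frac1B\sum_{b=1}^B\bw^{(b)},\qquad\qquad h^{(2)}_S=\frac1B\sum_{b=1}^B h_{\bw^{(b)}}.
\]
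\end{definition}

For $l\in\{1,2\}$, let $R_l$ be the expected population risk of $h_S^{(l)}$, let $\widehat R_l$ be its expected empirical risk on $S$, and let $\Gamma_l=R_l-\widehat R_l$ be the generalization gap. We write $\E_A$ for expectation over the randomness of the algorithm alone. Unless stated otherwise, we assume
\begin{equation}\label{eq:step}
L\eta\log(eT)\le c_0,
\end{equation}
where $c_0\in(0,1/9000]$ is a universal constant. This covers the choice $\eta\asymp1/(L\sqrt T)$ discussed in \cite{CL}, once $T$ exceeds a constant. Our bounds involve the quantities
\[
\tau=\eta T,\qquad \ec=\ec(\mathbb P)=\inf_\bu\Big\{F(\bu)+\frac{\|\bu\|^2}{\tau}\Big\},\qquad K=\min\Big\{\frac{L\tau}{m},\,m\Big\}.
\]

\section{Generalization of Bootstrap SGD\label{sec:gen}}

\subsection{Upper Bounds for Type 1 and Type 2}

We start with the Lipschitz case. The results of this subsection are proved in Section~\ref{sec:pf-upper}.

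\begin{theorem}[Lipschitz losses]\label{thm:lip}
Consider an $L$-admissible problem in which each $f(\cdot;z)$ is $G$-Lipschitz. Allow any step sizes $\eta_t\le1/L$ and put $\tau=\sum_{t\le T}\eta_t$. Then, for all $B$ and $m$ and for $l\in\{1,2\}$,
\[
\Gamma_l\le\frac{8LG^2\tau^2}{n^2}+\frac{2G\tau}{n}\big(2L\widehat R_l\big)^{1/2}.
\]
\end{theorem}

\begin{remark}
The corresponding bound in \cite{CL} is $\Gamma_1\lesssim L\epsilon_B^2+\epsilon_B(L\widehat R_1)^{1/2}$, where
\[
\epsilon_B^2=G^2\Big(\frac{1}{Bn}\sum_t\eta_t^2+\frac{\tau^2}{Bmn}+\frac{\tau^2}{n^2}\Big).
\]
By Theorem~\ref{thm:lip}, its limit as $B\to\infty$ is already valid for $B=1$. Its decrease in $B$ is therefore not evidence of a benefit from the ensemble.
\end{remark}

A benefit does appear when the problem is measured by $\ec$ rather than by a Lipschitz constant.

\begin{theorem}[Upper bounds]\label{thm:upper}
Put $B_1=B$ and $B_2=1$. For every $L$-admissible problem and $l\in\{1,2\}$,
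\[
\Gamma_l\lesssim\ec\,\frac{L\tau}{n}\Big(1+\frac{K}{B_l}\Big),\qquad
R_l\lesssim\ec+\ec\,\frac{L\tau}{m}\Big(1+\frac{K}{B_l}\Big).
\]
\end{theorem}

\begin{remark}
For one run of SGD on $S$, the analysis of Lei and Ying \cite{LY} produces terms of order $\ec L\tau/n$ and $\ec L^2\tau^2/n^2$. The second-moment bounds of \cite{CL,YLC} retain a term proportional to $\tau^2/n^2$ as $B\to\infty$. In Theorem~\ref{thm:upper} the entire quadratic term is divided by $B$. In particular, if $F(\bw^*)=0$, then
\[
R_1\lesssim\|\bw^*\|^2\Big(\frac1\tau+\frac Lm+\frac LB\Big).
\]
So with $B=m=n$, Type 1 attains the rate $1/n$ for every $\tau\ge n/L$, without early stopping.
\end{remark}

\subsection{Lower Bounds for Type 1 and Type 2}

Let $K_*=\min\{K,\sqrt n\}$. The next theorem is proved in Section~\ref{sec:pf-lower}.

\begin{theorem}[Lower bounds]\label{thm:lower}
There is a universal constant $m_0$ with the following property. Let $m_0\le m\le n$, $B\ge1$, $\varepsilon>0$ and $l\in\{1,2\}$, and let $\eta,T$ satisfy \eqref{eq:step}. Then there is a finite-dimensional $L$-admissible problem with $\ec\le F(0)\le\varepsilon$ and
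\[
\Gamma_l\gtrsim\varepsilon\,\frac{L\tau}{n}\Big(1+\frac{K_*}{B_l}\Big),\qquad
R_l\gtrsim\varepsilon+\varepsilon\,\frac{L\tau}{m}\Big(1+\frac{K_*}{B_l}\Big).
\]
\end{theorem}

Theorems~\ref{thm:upper} and~\ref{thm:lower} match if $L\tau\le m\sqrt n$ or $m\le\sqrt n$. For Type 1 they also match if $B\ge m$. The main case reads as follows.

\begin{corollary}[Sharp rates]\label{cor:sharp}
Let $m\ge m_0$ and $L\tau\le m\min\{m,\sqrt n\}$. Over all $L$-admissible problems with $\ec\le\varepsilon$,
\[
\sup\Gamma_1\asymp\varepsilon\Big(\frac{L\tau}{n}+\frac{L^2\tau^2}{Bmn}\Big),\qquad
\sup\Gamma_2\asymp\varepsilon\Big(\frac{L\tau}{n}+\frac{L^2\tau^2}{mn}\Big).
\]
\end{corollary}

For instance, take $m=n$, $\varepsilon=1/n$ and $L\tau=n^{3/2}$. The worst-case gap of Type 1 is then of order $n^{-1/2}+1/B$, while that of Type 2 is of order $1$ for every $B$.

\begin{remark}
The closest lower bounds are those of Zhang, Teng and Zhang \cite{ZTZ} for a single run. They capture the first-order term $\ec L\tau/n$, but not the quadratic one. One of their examples ties each of $n$ coordinates to a common root. We extend this to a chain of many levels, in the manner of the history states of quantum complexity theory \cite{KSV}. Reserving a direction for each possible sample is an idea from \cite{SSSS,Feldman}. Burla and Livni \cite{BL} use a convex term that reads the sample from the iterate and steers it to a bad solution. Their losses are not smooth and their domain is bounded.
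\end{remark}

\section{Overfitting Caused by Repeated Copies\label{sec:copies}}

One might expect the hard problems for bootstrap SGD to be hard for SGD itself. For the usual bootstrap this need not be so. The proofs for this section are in Section~\ref{sec:pf-copies}.

\begin{theorem}[Copies alone produce the worst case]\label{thm:copies}
Let $m=n$ and let $M\in\mathbb N$ be arbitrary. The problems in Theorem~\ref{thm:lower} can be chosen to have the following additional property.
\begin{itemize}
\item[$(*)$] For all $k,T'\le M$ and all $\eta'>0$ with $L\eta'\log(eT')\le c_0$, SGD with parameters $(\eta',T')$ on an i.i.d.\ sample of size $k$ has expected population risk and expected empirical risk at most $\varepsilon$.
\end{itemize}
The constants do not depend on $M$.
\end{theorem}

All our examples have $y=0$ and $\ell(a,y)=(a-y)^2/2$.

\begin{corollary}\label{cor:copies}
Let $m=n\ge m_0$, $M\in\mathbb N$, $0<\varepsilon\le1$ and $L\tau\ge Cn/\varepsilon$, where $C$ is a sufficiently large universal constant. There is an $L$-admissible problem with property $(*)$ such that, for every $B$,
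\[
\Gamma_1\ge1,\qquad\Gamma_2\ge1,\qquad
\E\big|h_S^{(2)}(x)-y\big|-\frac1n\sum_{i=1}^n\E\big|h_S^{(2)}(x_i)-y_i\big|\ge1 .
\]
If the copies in each resample are merged and $M\ge\max\{n,T\}$, then both types have expected population risk at most $\varepsilon$ on this problem.
\end{corollary}

\begin{remark}
Let $\gamma_k=\E|h_D(x_1)-h_{D'}(x_1)|$ be the pointwise hypothesis stability of the base learner. Here $D$ is an i.i.d.\ sample of size $k$, and $D'$ arises by replacing its first example $(x_1,y_1)$ with a fresh one. (In \cite{EEP} the example is deleted; their argument applies equally to replacement.) With copies merged, the averaged predictor has stability at most
\[
\sum_{k=1}^n\frac{k\gamma_k}{n}\Pr\{I_1\text{ has }k\text{ distinct entries}\}
\]
by \cite{EEP}. In Corollary~\ref{cor:copies}, property $(*)$ gives $\gamma_k\le2\sqrt{2\varepsilon}$ for all $k\le M$, provided $M\ge T$. With copies kept, the stability of $h_S^{(2)}$ is at least its gap in absolute error, which is at least $1$. So the inequality does not extend to retained copies, even with an extra factor that depends on $n$ and $B$.

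This is consistent with the positive answers in \cite{CL,YLC}, which use worst-case stability. For an arbitrary base learner a counterexample is easy, since the learner can test for ties. Here the learner is SGD on a smooth convex loss, it already revisits examples at random, and the damage reaches the rate in Corollary~\ref{cor:sharp}.
\end{remark}

\begin{remark}
All runs mentioned above stay in a fixed ball. Replacing $f(\cdot;z)$ by its infimal convolution with $G\|\cdot\|$ preserves nonnegativity, convexity and smoothness, and for large $G$ it changes nothing on that ball. The examples can thus be made globally Lipschitz, as assumed in \cite{CL}.
\end{remark}

\section{Discussion\label{sec:disc}}

In the range of Corollary~\ref{cor:sharp}, the worst-case gap has a first-order part $\ec L\tau/n$ that no choice of $B$ reduces. Its second-order part matters once $L\tau>m$. Parameter averaging brings that part down to the first-order level with $B\asymp L\tau/m$ resamples, and no smaller order of $B$ suffices. Prediction averaging does not reduce it. On an individual problem, keeping the copies can be arbitrarily worse than merging them.

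Our bounds need not match when both $L\tau>m\sqrt n$ and $m>\sqrt n$. There they differ by a factor of at most $m/\sqrt n$. A chain of depth $J$ must be tuned to the number of distinct examples up to an error of order $m/J$, and this number fluctuates by about $m/\sqrt n$. We do not know whether the fluctuation really limits the overfitting of SGD. Our examples also have high dimension, and their predictors are nonlinear in $\bw$, as any separation of the two types requires. We have not treated median aggregation.

\section{Proofs\label{sec:proofs}}

Throughout, $s=L\tau/m$.

\subsection{Proofs of the Upper Bounds\label{sec:pf-upper}}

The first lemma collects standard estimates. Its last-iterate part uses the suffix-averaging method of \cite{SZ}; see \cite{ASSK} for closely related bounds.

\begin{lemma}\label{lem:opt}
Run SGD on a fixed sample $D$ and put $F_t=\E F_D(\bw_t)$. For every $\bu$,
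\begin{gather*}
\E\|\bw_{T+1}-\bu\|^2\le\|\bu\|^2+2\tau F_D(\bu),\\
\max\Big\{F_{T+1},\ \frac1{T+1}\sum_{t=1}^{T+1}F_t\Big\}\le e^{3c_0}\Big(F_D(\bu)+\frac{\|\bu\|^2}{2\tau}\Big).
\end{gather*}
Moreover, $\|\bw_t\|^2\le2\tau\sup_zf(0;z)$ surely for all $t\le T+1$.
\end{lemma}

\begin{proof}
Convexity and $\|\nabla f\|^2\le2Lf$ give
\begin{equation}\label{eq:one}
\|\bw_{t+1}-\bu\|^2\le\|\bw_t-\bu\|^2-2\eta(1-L\eta)f(\bw_t;\zeta_t)+2\eta f(\bu;\zeta_t).
\end{equation}
Summing proves the first and last claims. Now run one extra step, and let $A_j$ be the mean of the last $j$ of the numbers $F_1,\ldots,F_{T+1}$. Summing \eqref{eq:one} up to $T+1$ gives $(1-L\eta)A_{T+1}\le F_D(\bu)+\|\bu\|^2/(2\tau)$. Summing from $r=T+1-j$ with $\bu=\bw_r$ gives $(1-L\eta)A_{j+1}\le F_r$. Hence
\[
jA_j=(j+1)A_{j+1}-F_r\le(j+L\eta)A_{j+1}.
\]
It follows that $F_{T+1}=A_1\le A_{T+1}\prod_{j\le T}(1+L\eta/j)\le e^{c_0}A_{T+1}$. Finally, $(1-L\eta)^{-1}\le e^{2c_0}$.
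\end{proof}

In the next lemma each example in turn is replaced by the \emph{same} fresh example, and the displacements are added before they are squared. This makes the multiplicities drop out.

\begin{lemma}\label{lem:sens}
Let $z_1,\ldots,z_n,z$ be i.i.d.\ from a distribution $\mathbb Q$, and fix $i_1,\ldots,i_m\in[n]$. Let $\bw$ be the output of SGD on $D=(z_{i_1},\ldots,z_{i_m})$. Let $\bw^{[i]}$ be the output, with the same random choices, after $z_i$ is replaced by $z$. Then $Y=\sum_{i=1}^n\|\bw-\bw^{[i]}\|$ satisfies
$\E Y^2\lesssim m\tau K\,\ec(\mathbb Q)$.
\end{lemma}

\begin{proof}
Let $k_t\in[n]$ be the index used at step $t$. This step does not increase $\|\bw_t-\bw_t^{[i]}\|$ for $i\ne k_t$. Therefore
\begin{equation}\label{eq:Y}
Y\le\sum_{t=1}^T\eta\Big(\|\nabla f(\bw_t;z_{k_t})\|+\|\nabla f(\bw_t^{[k_t]};z)\|\Big).
\end{equation}
Given the indices, the two norms have the same law. Since $\E F_D(\bu)$ is the risk of $\bu$ under $\mathbb Q$, the Cauchy--Schwarz inequality and Lemma~\ref{lem:opt} give
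\[
\E Y^2\le8L\eta^2T\sum_{t=1}^T\E F_D(\bw_t)\lesssim L\tau^2\ec(\mathbb Q).
\]
Also, only the at most $m$ indices among $i_1,\ldots,i_m$ contribute to $Y$. Each term has second moment at most $4\inf_\bu\E\|\bw-\bu\|^2\le8\tau\ec(\mathbb Q)$. Thus $\E Y^2\le8m^2\tau\ec(\mathbb Q)$. The claim follows because $m\tau K=\min\{L\tau^2,m^2\tau\}$.
\end{proof}

For the next two proofs, let $z\sim\mathbb P$ be fresh, and let $[i]$ indicate that $z_i$ is replaced by $z$. Put
\[
X_b=\sum_{i=1}^n\big(\bw^{(b)}-\bw^{(b)[i]}\big),\qquad Y_b=\sum_{i=1}^n\big\|\bw^{(b)}-\bw^{(b)[i]}\big\|,
\]
and let $\bar X,\bar Y$ be their means over $b$. Exchanging $z$ and $z_i$, and then using convexity, we get
\begin{equation}\label{eq:gap1}
\Gamma_1=\frac1n\sum_{i=1}^n\E\big[f(\bar\bw;z)-f(\bar\bw^{[i]};z)\big]\le\frac1n\E\langle\nabla f(\bar\bw;z),\bar X\rangle\le\frac1n\big(2LR_1\,\E\|\bar X\|^2\big)^{1/2}.
\end{equation}
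The same argument applied to $\ell$ gives
\begin{equation}\label{eq:gap2}
\Gamma_2\le\frac{G_h}{n}\E\big[|\ell'(h_S^{(2)}(x),y)|\,\bar Y\big]\le\frac1n\big(2LR_2\,\E Y_1^2\big)^{1/2}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lip}]
Inequalities \eqref{eq:Y}--\eqref{eq:gap2} hold for any step sizes $\eta_t\le1/L$, and \eqref{eq:Y} gives $\|X_b\|\le Y_b\le2G\tau$. Put $a=8LG^2\tau^2/n^2$. If $\Gamma_l>0$, then $\Gamma_l^2\le a(\widehat R_l+\Gamma_l)$, and so $\Gamma_l\le a+(a\widehat R_l)^{1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put $\kappa=\min\{1,K\}+K/B$ and $\bw=\bw^{(1)}$. By Lemma~\ref{lem:opt},
\begin{equation}\label{eq:var}
\inf_\bu\E\|\bw-\bu\|^2\le2\tau\ec .
\end{equation}
Together with \eqref{eq:self}, this also shows that all risks are finite.

\emph{Step 1: $\E\|\bar X\|^2\lesssim m\tau\kappa\ec$.} Given $(S,z)$, the $X_b$ are i.i.d., so
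$\E\|\bar X\|^2\le\E\|\E_AX_1\|^2+\E Y_1^2/B$.
Lemma~\ref{lem:sens} gives $\E\|\E_AX_1\|^2\le\E Y_1^2\lesssim m\tau K\ec$. It remains to show that $\E\|\E_AX_1\|^2\lesssim m\tau\ec$. For this we use the argument of Soloff, Barber and Willett \cite{SBW1,SBW2}.

Let $q=(1-1/n)^m\ge1/4$ and $\chi_i=\mathbb I[i\notin I_1]-q$. The covariance matrix of the $\chi_i$ has diagonal entries $q(1-q)$ and a common off-diagonal entry $c=(1-2/n)^m-q^2\le0$. Positive semidefiniteness gives $|c|\le q(1-q)$. So its largest eigenvalue, $q(1-q)-c$, is at most $2q(1-q)\le2qm/n$.

Put $\mu(S)=\E_A\bw$ and $\mu_i(S)=\E_A[\bw\mid i\notin I_1]$. Then $\mu_i-\mu=\E_A[(\bw-\bu)\chi_i]/q$ for every $\bu$. Applying the eigenvalue bound in each coordinate gives
\[
\sum_{i=1}^n\|\mu_i(S)-\mu(S)\|^2\le\frac{8m}{n}\,\E_A\|\bw-\bu\|^2 .
\]
Since $\mu_i(S)=\mu_i(S^{[i]})$, we conclude from \eqref{eq:var} that
\[
\E\|\E_AX_1\|^2\le n\sum_i\E\|\mu(S)-\mu(S^{[i]})\|^2\le4n\sum_i\E\|\mu(S)-\mu_i(S)\|^2\le64m\tau\ec .
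\]

\emph{Step 2: $\widehat R_1\lesssim(1+s\kappa)\ec$.} As in \cite{YLC}, we regard $S^{(b)}$ as an i.i.d.\ sample from the empirical distribution $\mathbb P_S$. Note that $\E\,\ec(\mathbb P_S)\le\ec$. Draw one more example $\zeta\sim\mathbb P_S$, and let $\bw^{(b,j)}$ be the output of run $b$ after the $j$-th entry of $S^{(b)}$ is replaced by $\zeta$. We compare $\bar\bw$ with
\[
\bv=\frac1{Bm}\sum_{b=1}^B\sum_{j=1}^m\bw^{(b,j)},
\]
an ensemble in which every member has $\zeta$ in its training sample. Convexity, exchangeability and Lemma~\ref{lem:opt} give $\E f(\bv;\zeta)\le\E F_{S^{(1)}}(\bw)\lesssim\ec$.

Given $(S,\zeta)$, the vector $\bar\bw-\bv$ is the mean of the i.i.d.\ vectors $Z_b=\frac1m\sum_j(\bw^{(b)}-\bw^{(b,j)})$. Lemma~\ref{lem:sens}, with $\mathbb Q=\mathbb P_S$ and $i_j=j$, gives $\E\|Z_1\|^2\lesssim\tau K\ec/m$. Moreover,
\[
\E[Z_1\mid S,\zeta]=-\frac1m\sum_j\mathbf g_j(\zeta),\qquad \mathbf g_j(\zeta)=\E_A[\bw\mid z_{i_{1,j}}=\zeta]-\E_A\bw .
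\]
Given $S$, the variables $\mathbf g_j(z_{i_{1,j}})$ are the projections of $\bw-\E_A\bw$ onto mutually orthogonal subspaces of $L^2$. By \eqref{eq:var}, $\sum_j\E\|\mathbf g_j(\zeta)\|^2\le2\tau\ec$. The conditional mean of $Z_1$ therefore has second moment at most $\min\{2\tau\ec/m,\E\|Z_1\|^2\}$. Hence $\E\|\bar\bw-\bv\|^2\lesssim\tau\kappa\ec/m$. Since $\widehat R_1=\E f(\bar\bw;\zeta)$, the claim follows from \eqref{eq:self}.

\emph{Step 3.} By \eqref{eq:gap1}, $R_1\le\widehat R_1+R_1/2+L\E\|\bar X\|^2/n^2$. Steps 1 and 2 give $R_1\lesssim(1+s\kappa)\ec$, which implies the risk bound. Inserting this into \eqref{eq:gap1} yields
\[
\Gamma_1\lesssim\frac mn\,\ec\sqrt{s\kappa(1+s\kappa)} .
\]
If $s\le1$, then $\kappa\le2s$. If $s>1$, then $\kappa=1+K/B$. In both cases the square root is $\lesssim s(1+K/B)$.

For Type 2, convexity of $\ell$ shows that $R_2$ is at most the value of $R_1$ for $B=1$. Inequality \eqref{eq:gap2} and Lemma~\ref{lem:sens} then give the last display for $\Gamma_2$, with $B=1$.
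\end{proof}

\subsection{Proofs of the Lower Bounds\label{sec:pf-lower}}

\paragraph{Reductions.}
In all examples $x$ is uniform on $[N]$ and $y=0$. We specify a nonnegative, convex and $L$-smooth function $f(\bw;x)$ and take
\[
h_\bw(x)=\sqrt{2f(\bw;x)},\qquad\ell(a,y)=(a-y)^2/2.
\]
The problem is then $L$-admissible. It suffices to treat $L=\varepsilon=1$. Indeed, up to a rescaling of $\bw$, SGD with step $\eta$ on $\varepsilon f(\sqrt{L/\varepsilon}\,\bw;x)$ is SGD with step $L\eta$ on $f$.

We will have $f(0;x)\le1/2$. By Lemma~\ref{lem:opt} and \eqref{eq:self}, all losses that occur are at most $1+\tau$. Conditioning on the event that $x_1,\ldots,x_n$ and the test point are distinct therefore changes the risks by $O((1+\tau)n^2/N)$. All estimates below are uniform in $N$, which we take large. So we regard these $n+1$ points as fixed and distinct.

Let $d$ be the number of distinct indices in a resample. Then
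\begin{equation}\label{eq:d}
m/2\le\bar d:=\E d=n\big(1-(1-1/n)^m\big)\le m,\qquad\operatorname{Var}d\le m^2/n .
\end{equation}
The variance bound follows from the Efron--Stein inequality: given all indices but one, $d$ is a constant minus a Bernoulli variable of mean at most $m/n$.

Universal constants are chosen in the following order: first $C_1\ge1$, which comes from Section~\ref{sec:pf-copies}; then small $c_0$ and $c_1$; then large $s_0$ and $m_0$.

\paragraph{Short training.}
Suppose $s\le s_0$ and take $f(\bw;x)=(1-w_x)^2/2$ on $\R^N$. The iterates stay in $[0,1]^N$, where $h_\bw(x)=1-w_x$, so the two types coincide. The test loss is $1/2$. If $x_i$ occurs $\nu$ times in a resample, the corresponding output has $\E w_{x_i}=1-(1-\eta\nu/m)^T$. Hence
\[
\Gamma_l\ge\frac1{2n}\sum_i\E\bar w_{x_i}\ge\frac{\bar d}{2n}(1-e^{-s})\gtrsim\frac\tau n .
\]
Since $K_*\le s_0$, this proves Theorem~\ref{thm:lower} in this case. From now on $s>s_0$.

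\paragraph{The construction.}
Fix a depth $J$ with
\[
1\le J\le J_*:=\big\lfloor\min\{m/4,\ \sqrt n/16,\ c_1s\}\big\rfloor\asymp K_* .
\]
For $0\le j\le J$ put
\[
\pi_j=\frac{c_1\tau}{\sqrt{J(j+1)}},\qquad a_j=\Big(\pi_j\Big/\binom{\bar d}{j}\Big)^{1/2},
\]
where the binomial coefficient has a real upper argument. For $j<J$ put $r_j=a_{j+1}/a_j$. Then $a_0^2\ge m$ and
\begin{equation}\label{eq:r}
r_j^2=\frac{\pi_{j+1}}{\pi_j}\,\frac{j+1}{\bar d-j}\le\frac{4J}{m}\le1 .
\end{equation}
Comparison with integrals gives
\begin{equation}\label{eq:pi}
\sum_{j=0}^J\pi_j\le3c_1\tau,\qquad\sum_{j=1}^J\frac1{j\pi_j}\le\frac{3J}{c_1\tau}\le\frac3m,\qquad\sum_{j=1}^Jj\pi_j\ge\frac{c_1\tau J}{3}.
\end{equation}

The parameter is $\bw=(\xi,\psi)$. Here $\xi\in\R^N$, and $\psi$ has one coordinate for each $U\subset[N]$ with $|U|\le J$. For $|U|<J$ define
\[
(\Lambda_x\psi)_U=\begin{cases}r_{|U|}\psi_U-\psi_{U\cup\{x\}},&x\notin U,\\0,&x\in U.\end{cases}
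\]
The pairs $\{U,U\cup\{x\}\}$ are disjoint, so $\|\Lambda_x\|_{\rm op}^2\le2$.

For a resample in which $x$ occurs $\nu_x$ times, put $\xi^*_x=\nu_x/(\nu_x+1)$. A $C^2$ function $\Phi:\R^N\to[0,1]$ is called a \emph{switch} if
\begin{itemize}
\item[(S1)] $\|\nabla\Phi\|^2\le C_1/m$ and $\|\nabla^2\Phi\|_{\rm op}\le C_1/m$ everywhere;
\item[(S2)] $\partial\Phi/\partial\xi_x=0$ whenever $\xi_x=0$;
\item[(S3)] for any distinct $x_1,\ldots,x_n$, we have $\Phi(\xi^*)=1$ with probability at least $3/4$.
\end{itemize}
The constant $\Phi\equiv1$ is a switch, and it suffices for Theorem~\ref{thm:lower}. We argue for a general switch because Theorem~\ref{thm:copies} needs another one.

Let $\delta=1/(4C_1)$ and $\rho(t)=\max_{0\le\lambda\le1}(\lambda t-\lambda^2/2)$. This function is $1$-smooth, satisfies $0\le\rho'\le1$, vanishes for $t\le0$, and equals $t^2/2$ on $[0,1]$. The loss is
\begin{gather*}
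f(\bw;x)=\|V(\bw;x)\|^2+g(\bw),\\
V(\bw;x)=\frac1{\sqrt8}\big(1-\xi_x,\ \Lambda_x\psi\big),\qquad
g(\bw)=\frac{\|\xi\|^2}{8m}+\delta\rho\Big(\Phi(\xi)-\frac{\psi_\emptyset}{a_0}\Big).
\end{gather*}
The vector $\xi$ records multiplicities. When the switch is on, $g$ raises the root $\psi_\emptyset$. Fitting the training points then forces mass onto all their subsets of size at most $J$, and a new point pays for this mass.

By (S1), $\|\xi\|^2/(8m)+\delta\lambda\Phi(\xi)$ is convex for each $\lambda\in[0,1]$. So $g$ is a maximum of convex functions. Its smoothness constant is at most $1/(4m)+\delta(2C_1/m+a_0^{-2})\le1/m$, and that of $\|V\|^2$ is at most $1/2$. Thus $f$ is nonnegative, convex and $1$-smooth, and $f(0;x)\le1/4$.

Consider one run, and let $\mathcal D$ be the set of points in its resample, so that $|\mathcal D|=d$. A step at $x\in\mathcal D$ replaces $\psi_U$ and $\psi_{U\cup\{x\}}$ by nonnegative combinations of the two, and adds a nonnegative amount to $\psi_\emptyset$. Together with (S2), induction gives
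\[
\psi\ge0,\qquad\psi_U=0\ \text{ unless }U\subset\mathcal D,\qquad\xi_x=0\ \text{ unless }x\in\mathcal D.
\]
For all $x\notin\mathcal D$, the vector $V(\bw;x)$ therefore equals
\[
V^\circ(\bw)=8^{-1/2}\big(1,(r_{|U|}\psi_U)_{|U|<J}\big),
\]
which has nonnegative entries. From $\|\bw\|^2\le\tau/2$ and \eqref{eq:r} we get, surely,
\begin{equation}\label{eq:sure}
\|V^\circ(\bw)\|^2+g(\bw)\le\frac14+\frac{J}{2m}\|\bw\|^2\le Js .
\end{equation}

\begin{lemma}\label{lem:branch}
With probability at least $1/4$, we have $d\ge m/4$ and the output $\bw$ of the run satisfies $\|V^\circ(\bw)\|^2\ge c_1Js/192$.
\end{lemma}

\begin{proof}
Call the resample good if $|d-\bar d|\le m/(8J)$ and $\Phi(\xi^*)=1$. By \eqref{eq:d}, the first condition fails with probability at most $64J^2/n\le1/4$. So the resample is good with probability at least $1/2$. Fix a good resample. Then $d>m/4\ge J$, and each factor of $\prod_{i=0}^{j-1}(d-i)/(\bar d-i)$ is within $1/(2J)$ of $1$. Hence
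\begin{equation}\label{eq:binom}
\pi_j/2\le\binom dj a_j^2\le2\pi_j\qquad(0\le j\le J).
\end{equation}

The empirical risk on the resample is
\[
H(\xi)+\delta\rho\Big(\Phi(\xi)-\frac{\psi_\emptyset}{a_0}\Big)+\frac1{8m}\sum_x\nu_x\|\Lambda_x\psi\|^2,\qquad
H(\xi)=\frac1{8m}\sum_x\big(\nu_x(1-\xi_x)^2+\xi_x^2\big).
\]
The quadratic $H$ is minimized at $\xi^*$, and $H(\xi^*)\le1/8$. Let $\psi^*_U=a_{|U|}\mathbb I[U\subset\mathcal D]$ and $\bu=(\xi^*,\psi^*)$. Then $\Lambda_x\psi^*=0$ for $x\in\mathcal D$, so $\bu$ has empirical risk $H(\xi^*)$. By \eqref{eq:pi} and \eqref{eq:binom}, $\|\bu\|^2\le m+6c_1\tau\le7c_1\tau$.

By Lemma~\ref{lem:opt}, the empirical risk of the output $\bw=(\xi,\psi)$ exceeds $H(\xi^*)$ by at most $(e^{3c_0}-1)/8+4e^{3c_0}c_1$ in expectation. Put $\epsilon_0=1/(1000C_1)$, and choose $c_0,c_1$ so that this bound is at most $\epsilon_0/2$. By Markov's inequality, with probability at least $1/2$,
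\begin{equation}\label{eq:near}
\frac{\|\xi-\xi^*\|^2}{8m}+\delta\rho\Big(\Phi(\xi)-\frac{\psi_\emptyset}{a_0}\Big)+\frac1{8m}\sum_{x\in\mathcal D}\|\Lambda_x\psi\|^2\le\epsilon_0 .
\end{equation}

Assume \eqref{eq:near}, and let $\phi_j$ be the mean of $\psi_U/a_j$ over the $j$-element subsets $U$ of $\mathcal D$. The first term and (S1) give $1-\Phi(\xi)\le\sqrt{8C_1\epsilon_0}$. The second gives $\Phi(\xi)-\phi_0\le\sqrt{8C_1\epsilon_0}$. Hence $\phi_0\ge3/4$.

There are $j\binom dj$ pairs $(U,x)$ with $U\subset\mathcal D$, $|U|=j-1$ and $x\in\mathcal D\setminus U$. The mean of $(\Lambda_x\psi)_U$ over these pairs is $a_j(\phi_{j-1}-\phi_j)$. By Jensen's inequality and \eqref{eq:binom},
\[
\frac12\sum_{j=1}^Jj\pi_j(\phi_j-\phi_{j-1})^2\le\sum_{x\in\mathcal D}\|\Lambda_x\psi\|^2\le8m\epsilon_0 .
\]
The Cauchy--Schwarz inequality and \eqref{eq:pi} now give $\sum_j|\phi_j-\phi_{j-1}|\le\sqrt{48\epsilon_0}\le1/4$. So $\phi_j\ge1/2$ for all $j$. Using Jensen's inequality again, with \eqref{eq:binom}, \eqref{eq:r} and \eqref{eq:pi}, we obtain
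\[
8\|V^\circ(\bw)\|^2\ge\sum_{j<J}r_j^2\binom dj a_j^2\phi_j^2\ge\frac18\sum_{j<J}r_j^2\pi_j\ge\frac1{8m}\sum_{j=1}^Jj\pi_j\ge\frac{c_1Js}{24}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
It remains to treat $s>s_0$. Put
\[
\bv_b(x)=V(\bw^{(b)};x)\ \text{ for Type 1},\qquad \bv_b(x)=f(\bw^{(b)};x)^{1/2}\ \text{ for Type 2}.
\]
A bar denotes the mean over $b$. In both cases the loss of the ensemble at $x$ is $\|\bar\bv(x)\|^2$ plus a nonnegative term that does not depend on $x$. For $x$ outside $S^{(b)}$, the vector $\bv_b(x)$ has a common value $\bo_b$. Its entries are nonnegative, and $\|\bo_b\|^2\le Js$ by \eqref{eq:sure}.

Let $W=\E\|\bar\bo\|^2$, so that $R_l\ge W$. We choose $J$ and apply Lemma~\ref{lem:branch} as follows.
\begin{itemize}
\item For Type 2 take $J=J_*$. The $\bo_b$ are scalars, so $W\ge(\E\bo_1)^2\gtrsim Js$.
\item For Type 1 with $B\le J_*$ take $J=J_*$. Nonnegativity gives $W\ge\E\|\bo_1\|^2/B\gtrsim Js/B$.
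\item For Type 1 with $B>J_*$ take $J=1$. Each $\bo_b$ then has two nonnegative entries, so $W\ge\frac12(\E\|\bo_1\|)^2\gtrsim s$.
\end{itemize}
In each case $W\gtrsim s(1+K_*/B_l)$, which proves the risk bound.

For the gap, define
\[
\bp_i=\frac1B\sum_{b:\,i\in I_b}\bo_b,\qquad\be_i=\frac1B\sum_{b:\,i\in I_b}\bv_b(x_i).
\]
Then $\bar\bv(x_i)=\bar\bo-\bp_i+\be_i$, and $0\le\bp_i\le\bar\bo$ entrywise. It follows that
\begin{equation}\label{eq:diff}
\|\bar\bo\|^2-\|\bar\bv(x_i)\|^2\ge\langle\bp_i,\bar\bo\rangle-2\|\bar\bo\|\,\|\be_i\|-\|\be_i\|^2 .
\end{equation}
Let $\widehat F=\frac1B\sum_bF_{S^{(b)}}(\bw^{(b)})$. Lemma~\ref{lem:opt} with $\bu=0$ gives $\E\widehat F\le1$. The sum of $\|\bv_b(x_i)\|^2$ over the at most $m$ distinct indices $i\in I_b$ is at most $mF_{S^{(b)}}(\bw^{(b)})$. Therefore
\[
\sum_i\|\be_i\|^2\le m\widehat F,\qquad\sum_i\|\be_i\|\le m\widehat F^{1/2}.
\]
Next, $\sum_i\bp_i=\frac1B\sum_bd_b\bo_b$, where $d_b$ is the number of distinct indices in $I_b$. By \eqref{eq:d}, $\Pr\{d_b<m/4\}\le16/n$. Since $0\le\langle\bo_b,\bar\bo\rangle\le Js$, we get
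\[
\sum_i\E\langle\bp_i,\bar\bo\rangle\ge\frac m4\Big(W-\frac{16Js}{n}\Big).
\]
Averaging \eqref{eq:diff} over $i$ and taking expectations gives
\[
\Gamma_l\ge\frac mn\Big(\frac W4-\frac{4Js}{n}-2\sqrt W-1\Big).
\]
We have $W\gtrsim s>s_0$ and $J/n\le m_0^{-1/2}$. For large $s_0$ and $m_0$ the right side is thus at least $mW/(8n)$. Since $ms=\tau$, this is the stated bound.
\end{proof}

\subsection{Proofs for Repeated Copies\label{sec:pf-copies}}

\begin{proof}[Proof of Theorem~\ref{thm:copies}]
For $s\le s_0$, the example of Section~\ref{sec:pf-lower} has loss at most $1/2$ along every run, so $(*)$ holds. Let $s>s_0$. We build a switch that is on only when two different multiplicities are both common.

Fix smooth functions $\sigma_1,\sigma_2:\R\to[0,1]$ with $\sigma_1(1/2)=\sigma_2(2/3)=1$, supported within distance $1/20$ of $1/2$ and $2/3$, respectively. Fix a smooth $\chi:\R\to[0,1]$ that is $0$ on $(-\infty,1/20]$ and $1$ on $[1/10,\infty)$. Put
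\[
\Phi(\xi)=\chi(\Sigma_1(\xi))\,\chi(\Sigma_2(\xi)),\qquad\Sigma_j(\xi)=\frac1n\sum_{x\in[N]}\sigma_j(\xi_x).
\]
Since $\sigma_j$ is nonnegative and smooth, $(\sigma_j')^2\lesssim\sigma_j$. Thus $\|\nabla\Sigma_j\|^2\lesssim\Sigma_j/n$ and $\|\nabla^2\Sigma_j\|_{\rm op}\lesssim1/n$. The derivatives of $\chi$ vanish beyond $1/10$, so the chain and product rules give (S1) with a universal constant $C_1$. Property (S2) holds because the $\sigma_j$ vanish near $0$. The numbers of points that occur exactly once and exactly twice in a resample have means $(1/e+o(1))n$ and $(1/(2e)+o(1))n$. Their variances are $O(n)$ by the Efron--Stein inequality. For large $m_0$, both exceed $n/10$ with probability at least $3/4$, which gives (S3). So the bounds of Theorem~\ref{thm:lower} hold for this $\Phi$.

We now verify $(*)$. The bound on the empirical risk is Lemma~\ref{lem:opt} with $\bu=0$. By the same lemma and \eqref{eq:self}, all losses in a run with parameters $(\eta',T')$ are at most $(1+\eta'T')/2\le T'$. Ties in the sample therefore contribute at most $M^3/N\le1/2$ to the expected population risk, for large $N$. So assume that the $k$ sample points are distinct.

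Put $\beta=\eta'/4$ and define the \emph{free process} by $\xi_1=0$ and
\[
\xi_{t+1,x}=(1-\beta/n)\,\xi_{t,x}+\beta\,\mathbb I[\zeta_t=x]\,(1-\xi_{t,x}).
\]
By induction, $\xi_t\in[0,1]^N$ and $\|\xi_t\|^2\le\|\xi_t\|_1\le n$. Suppose that $\Phi(\xi_t)=0$ for all $t\le T'+1$. Since $\rho'(0)=0$, the SGD iterates are then exactly $(\xi_t,0)$, and the output has loss at most $1/4$ at every $x$. It remains to show that the free process rarely turns the switch on.

All $k$ sample coordinates of $\xi_t$ have the same mean, and the other coordinates are $0$. For a sample point $x$, the deviation $\Delta_t=\xi_{t,x}-\E\xi_{t,x}$ satisfies
\[
\Delta_{t+1}=(1-\lambda)\Delta_t+\beta\big(\mathbb I[\zeta_t=x]-1/k\big)(1-\xi_{t,x}),\qquad\lambda=\beta\Big(\frac1n+\frac1k\Big).
\]
So $\Delta_t$ is a sum of martingale differences bounded by $\beta$. Their conditional variances have deterministic bounds with sum at most $\beta^2/(k\lambda)=\beta\omega$, where $\omega=n/(n+k)$. Let $0<\gamma\le1/\beta$. The inequality $e^u\le1+u+u^2$ for $|u|\le1$ gives $\E e^{\pm\gamma\Delta_t}\le e^{\gamma^2\beta\omega}$. By convexity in $\omega\in[0,1]$,
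\[
\E\cosh(\gamma\Delta_t)-1\le e^{\gamma^2\beta\omega}-1\le\omega e^{\gamma^2\beta}.
\]
Take $\gamma=1/(60\beta)$. Then $\gamma/30\ge2$, and $\cosh u-1\ge e^u/4$ for $u\ge2$. Markov's inequality yields
\[
\Pr\{|\Delta_t|\ge1/30\}\le4\omega\,e^{-1/(900\eta')} .
\]

The supports of $\sigma_1$ and $\sigma_2$ are at least $1/15$ apart, so one of them is at distance at least $1/30$ from the common mean. If $\Phi(\xi_t)>0$, then each support contains more than $n/20$ sample coordinates. Using Markov's inequality once more, and $c_0\le1/9000$, we get
\[
\Pr\{\Phi(\xi_t)>0\}\le\frac{20k}{n}\cdot4\omega\,e^{-1/(900\eta')}\le80\,(eT')^{-10}.
\]
The sum over $t\le T'+1$ is at most $1/(100T')$. The expected population risk is therefore at most $1/2+1/4+1/100<1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:copies}]
Take $C>s_0$, and use the switch above with $J=1$. This problem does not depend on $B$. Before rescaling, the first and third estimates for $W$ in the proof of Theorem~\ref{thm:lower} apply for every $B$ and give $W\gtrsim s$. Hence $\Gamma_1,\Gamma_2\gtrsim s$. In the notation of that proof, the gap of Type 2 in absolute error is
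\[
\frac{\sqrt2}{n}\sum_i\E[\bp_i-\be_i]\ge\sqrt2\Big(\frac{\E[d_1\bo_1]}{n}-1\Big)\gtrsim\sqrt s,
\]
by Lemma~\ref{lem:branch} and because $s_0$ is large. After rescaling, the three gaps are at least constant multiples of $\varepsilon s$, $\varepsilon s$ and $\sqrt{\varepsilon s}$. Since $\varepsilon s\ge C$, all three are at least $1$ for large $C$.

Given its indices, a resample with merged copies is an i.i.d.\ sample of size at most $n$. The last claim thus follows from $(*)$ and Jensen's inequality.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{ASSK} A. Attia, M. Schliserman, U. Sherman and T. Koren. Fast last-iterate convergence of SGD in the smooth interpolation regime. Preprint, 2025.
\bibitem{BS} R. F. Barber and R. J. Samworth. Algorithmic stability via ensembling. arXiv:2609.10428, 2026.
\bibitem{Breiman} L. Breiman. Bagging predictors. \emph{Machine Learning}, 24:123--140, 1996.
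\bibitem{BL} T. Burla and R. Livni. All ERMs can fail in stochastic convex optimization: lower bounds in linear dimension. arXiv:2602.08350, 2026.
\bibitem{CL} A. Christmann and Y. Lei. Bootstrap SGD: algorithmic stability and robustness. arXiv:2409.01074, 2024.
\bibitem{EEP} A. Elisseeff, T. Evgeniou and M. Pontil. Stability of randomized learning algorithms. \emph{Journal of Machine Learning Research}, 6:55--79, 2005.
\bibitem{Feldman} V. Feldman. Generalization of ERM in stochastic convex optimization: the dimension strikes back. In \emph{NeurIPS}, 2016.
\bibitem{HRS} M. Hardt, B. Recht and Y. Singer. Train faster, generalize better: stability of stochastic gradient descent. In \emph{ICML}, 2016.
\bibitem{KSV} A. Kitaev, A. Shen and M. Vyalyi. \emph{Classical and Quantum Computation}. American Mathematical Society, 2002.
\bibitem{LY} Y. Lei and Y. Ying. Fine-grained analysis of stability and generalization for stochastic gradient descent. In \emph{ICML}, 2020.
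\bibitem{SSSS} S. Shalev-Shwartz, O. Shamir, N. Srebro and K. Sridharan. Learnability, stability and uniform convergence. \emph{Journal of Machine Learning Research}, 11:2635--2670, 2010.
\bibitem{SZ} O. Shamir and T. Zhang. Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes. In \emph{ICML}, 2013.
\bibitem{SBW1} J. A. Soloff, R. F. Barber and R. Willett. Bagging provides assumption-free stability. \emph{Journal of Machine Learning Research}, 25, 2024.
\bibitem{SBW2} J. A. Soloff, R. F. Barber and R. Willett. Stability via resampling: statistical problems beyond the real line. arXiv:2405.09511, 2024.
\bibitem{SST} N. Srebro, K. Sridharan and A. Tewari. Smoothness, low noise and fast rates. In \emph{NeurIPS}, 2010.
\bibitem{YLC} A. Yang, Y. Lei and A. Christmann. Bootstrap methods: algorithmic stability and risk bounds. arXiv:2612.09341, 2026.
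\bibitem{ZTZ} P. Zhang, J. Teng and J. Zhang. Lower generalization bounds for GD and SGD in smooth stochastic convex optimization. arXiv:2303.10758, 2023.
\end{thebibliography}

\end{document}
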